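# Spurious Minima and a Sharp Benign Radius for the Sparse-Input Likelihood of Cyclic Linear Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

STABLESPIN learns a cyclic digraph by optimizing a nonconvex Laplace likelihood under a bound on the spectral radius of the absolute adjacency matrix. Its consistency theorem concerns the global optimum. We study how far this guarantee extends to local optimization, for i.i.d. symmetric shocks that are nonzero with probability $p$. First, no choice of radius suffices: for $p\le 1/6$ there are DAGs with weights below 2 whose population objective has exponentially many spurious local minima, all of them DAGs. Second, suppose that $p\le1/2$ and that both the true and the candidate weights are bounded entrywise by one fixed matrix $\mathbf M$. Then there is no spurious stationary point, in any dimension, provided that
$$\rho(\mathbf M)<\tan\big(\tfrac12\arctan(1-p)\big).$$
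This threshold is sharp over amplitude distributions and tends to $\sqrt2-1$ as $p\to0$. For Laplace shocks the threshold lies between $1/16$ and $\sqrt2-1$. For bounded sparse shocks and $\|\mathbf M\|_2$ below the threshold, projected subgradient descent converges linearly to the exact digraph on $d$ nodes from $\mathcal O(d)$ samples.

## 1 INTRODUCTION

Continuous methods for causal discovery replace the search over graphs by the optimization of a weighted adjacency matrix. They originate with the acyclicity constraint of Zheng et al. [2018] and now include likelihood-based methods for Gaussian [Ng et al., 2020] and sparse shocks [Misiakos and Püschel, 2025]. Recently, Misiakos and Püschel [2026] extended this approach to digraphs with feedback. Their method, STABLESPIN, requires *absolute stability*, $\rho(|\mathbf B|)<1$, which makes the digraph identifiable. They prove that the global optimizer of the likelihood is consistent under Laplace shocks.

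However, the objective is nonconvex, and in practice it is minimized by local search. Misiakos and Püschel [2025] already noted this gap for the acyclic version and left it for theoretical study. Absolute stability appears well placed to close it. It excludes the distribution-equivalent digraphs obtained by reversing cycles, which are the obvious competing optima. In this work, we ask whether it excludes all competing optima if the radius is small enough.

It does not, even at radius zero. The obstruction is that the true and the candidate digraph can each be stable while their superposition is not. We show that a bound on the superposition suffices, and for sparse shocks we find the best such bound.

Our main contributions, all for i.i.d. symmetric shocks, are as follows:

- For activity $p\le1/6$, we construct DAGs whose population objective has $\binom{d/2}{d/4}$ spurious strict local minima. No constraint or nonnegative penalty that accepts all DAGs removes them (Theorem 3.1).
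- For $p\le1/2$, we give a criterion for the absence of stationary points that depends only on the phases of the eigenvalues of one matrix (Theorem 3.2). It yields a dimension-free threshold for two families of convex search spaces (Theorem 3.3). Both thresholds are sharp over amplitude distributions (Theorem 3.4).
- For Laplace shocks, we prove a dimension-free radius of $1/16$ (Theorem 3.5).
- For bounded sparse shocks, we transfer the sharp threshold to finite samples. Under a norm bound we obtain global linear convergence (Theorem 3.6).

## 2 BACKGROUND: DIGRAPH MODELS

We denote by $\mathcal Z$ the real $d\times d$ matrices with zero diagonal, i.e., the weighted digraphs without self-loops. Data vectors are rows. The absolute value $|\mathbf B|$ and inequalities between matrices are entrywise, $\|\cdot\|_1$ is the entrywise $\ell_1$ norm, and $\rho$ is the spectral radius.

### 2.1 LINEAR STRUCTURAL CAUSAL MODELS

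**Linear SEM** The data follow $\mathbf x=\mathbf x\mathbf B^*+\mathbf s$, where $\mathbf B^*\in\mathcal Z$ and $\mathbf I-\mathbf B^*$ is invertible. Stacking $N$ independent samples gives $\mathbf X=\mathbf X\mathbf B^*+\mathbf S$.

**Sparse input** Throughout, the entries of $\mathbf s$ are i.i.d. and symmetric, with finite variance and $\beta=\mathbb E|s_1|>0$. Their *activity* is $p=\mathbb P(s_1\ne0)$, and we write $q=1-p$. The main synthetic experiments of Misiakos and Püschel [2026] use $p=0.05$, while their consistency theorem assumes Laplace shocks.

**Likelihood** Up to a constant, the population version of the STABLESPIN objective is
$$F(\mathbf B)=\log L(\mathbf B)-\tfrac1d\log|\det(\mathbf I-\mathbf B)|,\qquad L(\mathbf B)=\mathbb E\|\mathbf x(\mathbf I-\mathbf B)\|_1. \tag{1}$$
The empirical objective $F_N$ uses $L_N(\mathbf B)=\|\mathbf X(\mathbf I-\mathbf B)\|_1/N$ instead. The residual of a candidate $\mathbf B$ is $\mathbf s\mathbf Z$, where
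$$\mathbf Z=(\mathbf I-\mathbf B^*)^{-1}(\mathbf I-\mathbf B). \tag{2}$$

### 2.2 SEARCH SPACES

**Boxes** For a nonnegative $\mathbf M\in\mathcal Z$, the *box* $\{\mathbf B:|\mathbf B|\le\mathbf M\}$ has *radius* $\rho(\mathbf M)$. The nonconvex set $\{\mathbf B\in\mathcal Z:\rho(|\mathbf B|)\le r\}$ is the union of all boxes of radius at most $r$.

**Sectors** For $0\le\alpha<\pi/4$, the *sector of angle* $\alpha$ consists of all $\mathbf B\in\mathcal Z$ such that, for every nonzero $\mathbf v\in\mathbb C^d$, the number $\mathbf v^H(\mathbf I-\mathbf B)\mathbf v$ is nonzero with argument in $[-\alpha,\alpha]$. This set is convex. It contains every $\mathbf B\in\mathcal Z$ with $\|\mathbf B\|_2\le\sin\alpha$. It also contains every symmetric stable $\mathbf B\in\mathcal Z$, however close $\rho(\mathbf B)$ is to one.

**Benign landscapes** Since $L$ is convex, the subgradients of $F$ at $\mathbf B$ are
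$$\mathbf G=\mathbf H/L(\mathbf B)+\tfrac1d(\mathbf I-\mathbf B)^{-\top},\qquad \mathbf H\in\partial L(\mathbf B).$$
Let $\mathcal C$ be a convex set containing $\mathbf B^*$. We call $F$ *benign* on $\mathcal C$ if
$$\langle\mathbf G,\mathbf B-\mathbf B^*\rangle>0 \tag{3}$$
for every $\mathbf B\in\mathcal C\setminus\{\mathbf B^*\}$ and every subgradient $\mathbf G$ at $\mathbf B$. Then $F$ strictly decreases along every segment toward $\mathbf B^*$. Hence $\mathbf B^*$ is the only stationary point and the only local minimizer on $\mathcal C$, including its boundary. A stationary point or local minimizer other than $\mathbf B^*$ is *spurious*.

## 3 LANDSCAPE ANALYSIS

In this section, we show that absolute stability permits spurious minima, derive a condition that excludes them, prove that its constant is optimal, and treat Laplace shocks and finite samples.

**Spurious minima at radius zero** Our first result rules out a landscape guarantee based on $\rho(|\mathbf B|)$ alone.

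**Theorem 3.1.** *Let the shocks have activity $p\le1/6$, and let $d$ be a multiple of 4. There is $b\in(1,2)$, depending only on the shock distribution, with the following property. Let $\mathbf B^*$ consist of $d/2$ vertex-disjoint edges of weight $b$. Reverse any $d/4$ of them and give the reversed edges weight $1/b$. The resulting DAG is a strict local minimizer of $F$ on $\mathcal Z$, with value at least $F(\mathbf B^*)+\log(1+q/4)$.*

*It remains a strict local minimizer after adding any nonnegative penalty that vanishes on DAGs, and $\lambda_1\|\mathbf B\|_1$ for sufficiently small $\lambda_1\ge0$.*

*Proof sketch.* The atom at zero creates a kink of $L$ in all but $d/4$ directions. We choose $b$ so that the first-order terms cancel in the remaining directions, where the AM–GM inequality gives strict growth. See Appendix A.2. $\square$

These minima lie in the search space of Misiakos and Püschel [2026, Theorem 3.4] for every radius, once its weight bound is at least 2. They also persist with data. Since $F_N\to F$ locally uniformly almost surely, any neighborhood of each of them eventually contains a local minimizer of $F_N$.

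**A phase criterion** Having seen that separate bounds on $\mathbf B$ and $\mathbf B^*$ through $\rho(|\cdot|)$ fail, we turn to the matrix $\mathbf Z$ that relates them. The moduli of its eigenvalues turn out to need no restriction.

**Theorem 3.2.** *Let $p\le1/2$ and $\mathbf B\in\mathcal Z\setminus\{\mathbf B^*\}$. If every eigenvalue $\mu$ of $\mathbf Z$ is nonzero and satisfies $|\arg\mu|<\arctan(1-p)$, then (3) holds for every subgradient at $\mathbf B$.*

*Proof sketch.* By convexity of $L$, it suffices to show $L(\mathbf B)\operatorname{tr}\mathbf Z^{-1}>d\,L(\mathbf B^*)$. Sparsity charges $L$ linearly for the off-diagonal part of $\mathbf Z$, which dominates the imaginary parts of the eigenvalues $\mu_i$. This gives $L(\mathbf B)\ge\beta\sum_i(\operatorname{Re}\mu_i+q|\operatorname{Im}\mu_i|)$, and Cauchy–Schwarz completes the argument. See Appendix A.3. $\square$

**The sharp radius** To turn the criterion into a condition on the search space, define
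$$\alpha_p=\tfrac12\arctan(1-p),\qquad r_p=\tan\alpha_p=\frac{\sqrt{1+q^2}-1}{q}.$$
As $p\to0$, we have $\alpha_p\to\pi/8$ and $r_p\to\sqrt2-1$.

**Theorem 3.3.** *Let $p\le1/2$. In every dimension, $F$ is benign on every box of radius less than $r_p$ that contains $\mathbf B^*$, and on every sector of angle less than $\alpha_p$ that contains $\mathbf B^*$.*

In particular, a spurious stationary point $\mathbf B$ of $F$ on $\mathcal Z$ must satisfy $\rho(\max(|\mathbf B|,|\mathbf B^*|))\ge r_p$, where the maximum is entrywise. In Theorem 3.1 this joint radius equals one, although both digraphs have radius zero.

Neither constant in Theorem 3.3 can be increased.

**Theorem 3.4.** *Let $0<r<1$, and let $\mathbf B^*$ be the 2-cycle with $B^*_{12}=-r$ and $B^*_{21}=r$. Let $\mathcal C$ be either the box $|\mathbf B|\le|\mathbf B^*|$, of radius $r$, or the sector of angle $\arctan r$.*

*(a) If the shocks take values in $\{-1,0,1\}$ with activity $p\le1/2$, and $r>r_p$, then $F$ has a spurious strict local minimizer on $\mathcal C$.*

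*(b) For every shock distribution, including Laplace, $F$ has a spurious local minimizer on $\mathcal C$ if $r>\sqrt2-1$.*

*Proof sketch for Theorems 3.3 and 3.4.* In a box of radius $r$, the weights being real forces $|1-\mu|\le r|1+\mu|$, and hence $|\arg\mu|\le2\arctan r$. In a sector of angle $\alpha$, we have $|\arg\mu|\le2\alpha$. A negative feedback loop attains both bounds, because flipping its signs rotates the shocks. See Appendix A.4. $\square$

Thus, for each fixed distribution with $p\le1/2$, the critical radius lies in $[r_p,\sqrt2-1]$. It approaches $\sqrt2-1$ as the input becomes sparse, whatever the amplitudes.

**Laplace shocks** Without an atom at zero, $L$ has no kink and we use its curvature instead.

**Theorem 3.5.** *For Laplace shocks and in every dimension, $F$ is benign on every box of radius at most $1/16$ that contains $\mathbf B^*$.*

The proof is in Appendix A.5. Note that the box may contain arbitrarily large weights.

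**Finite samples and convergence** Let $K$ be the largest Euclidean norm of a row of $\mathbf B^*$. Below, $C$ is an absolute constant.

**Theorem 3.6.** *Let $p\le1/2$ and $|s_1|\le1$. Fix $0\le\alpha<\alpha_p$ and set $\eta=(q-\tan2\alpha)/3$. For $0<\delta<1$, suppose that*
$$N\ge C(\beta\eta)^{-2}\big(d+(1+K)^2\log(d/\delta)\big).$$
*Then, with probability at least $1-\delta$, the following hold.*

*(a) $F_N$ is benign on every box of radius at most $\tan\alpha$, and on every sector of angle at most $\alpha$, that contains $\mathbf B^*$.*

*(b) If $|\mathbf B^*|\le\mathbf M$ and $\|\mathbf M\|_2\le\tan\alpha$, then projected subgradient descent on this box, with geometrically decreasing steps and any starting point in the box, reaches $\|\mathbf B-\mathbf B^*\|_F\le\varepsilon$ in $\mathcal O(d\log(d/\varepsilon))$ iterations. The implied constant depends only on $\beta$ and $\eta$.*

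The proof is in Appendix A.6. Projection onto a box is entrywise clipping, so the iteration needs no spectral radius computation.

*Remark 3.7.* Theorems 3.2 and 3.3 also hold for the population objective of a stable, stationary SVAR. The conditions then apply to the contemporaneous matrix only, and the lagged matrices are unconstrained (Appendix A.7).

## 4 RELATED WORK

**Acyclic causal discovery** Wei et al. [2020] analyze the optimality conditions of continuous DAG learning, and Ng et al. [2024] document the effects of its nonconvexity. Deng et al. [2023] prove global convergence of a homotopy method for two nodes. The closest positive result is due to Rey et al. [2026]. They show that the population augmented Lagrangian of least-squares DAG learning has no spurious interior stationary points when the weights are nonnegative. Our guarantees allow signed weights and cycles and cover finite samples. The minima in Theorem 3.1 differ from those created by an acyclicity constraint, since they are minima of the unconstrained objective.

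**Cyclic causal discovery** Lacerda et al. [2008] and Drton et al. [2025] describe equivalent non-Gaussian models through cycle reversals, which invert the edge weights. Theorem 3.1 borrows this inversion but applies it to single edges, so its minima are not equivalent to the truth. We know of no earlier landscape guarantee for the likelihood (1) on cyclic digraphs.

**Dictionary learning** Our use of the kink of the $\ell_1$ loss follows the local identifiability analysis of Gribonval and Schnass [2010]. Wang et al. [2020a] show that the true dictionary is the only *sharp* local minimum of an $\ell_1$ objective, which leaves other stationary points possible. Hu and Huang [2023] study the global optimum of a related determinant criterion. Spielman et al. [2012] recover sparse dictionaries by linear programming. Such convex methods may also apply to our models; our subject is the likelihood itself.

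**Tools** The phase bound for sectors is standard [Wang et al., 2020b], and Lemma A.1 is a variant of an eigenvalue majorization that goes back to Fan [1950]. We also use a Khinchin inequality of Havrilla and Tkocz [2020], the Gaussian-mixture comparison of Eskenazis et al. [2018], and the step sizes of Goffin [1977].

## 5 EXAMPLES

We evaluate the results for $p=0.05$ and shocks in $\{-1,0,1\}$. Here $r_p\approx0.399$ and $\alpha_p\approx21.8^\circ$.

**A reversed edge** The weight in Theorem 3.1 is exactly $b=5/4$. Let the truth be $1\to2$ and $3\to4$, both with this weight. The DAG with $2\to1$ of weight $4/5$ and $3\to4$ unchanged is a strict local minimizer. Its objective exceeds the optimum by $\log(5/4)$.

**Flipped feedback** Let $B^*_{12}=-1/2$ and $B^*_{21}=1/2$, which lie in the weight range of the STABLESPIN benchmarks. The proof of Theorem 3.4 shows that $B_{12}=1/3$, $B_{21}=-1/3$ is a strict local minimizer on all of $\mathcal Z$. It is absolutely stable and gets both signs wrong.

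**A benign case** Suppose the edges lie in a known undirected graph of maximum degree $\Delta$, and the weights are at most $w$ in magnitude. If $w\Delta\le0.39$, Theorem 3.6 recovers the directions and weights from $\mathcal O(d)$ samples.

## 6 LIMITATIONS

First, the positive results need a box or sector that is known to contain the truth, and they do not cover the STABLESPIN benchmarks in general. They concern the likelihood without the $\ell_1$ penalty and with self-loops excluded exactly. Second, the constant $r_p$ is exact in the worst case over amplitudes. For Laplace shocks, we do not close the gap between $1/16$ and $\sqrt2-1$. Third, Theorem 3.1 uses weights above one, and we do not claim that a particular initialization reaches its minima. Finally, Theorem 3.6 assumes independent samples.

## 7 CONCLUSION

Absolute stability identifies a digraph, but no bound on $\rho(|\mathbf B|)$ alone makes the sparse-input likelihood benign. A common entrywise bound on the true and the candidate digraph does so. For symmetric shocks of activity $p\le1/2$, the critical radius of this bound is exactly $\tan(\frac12\arctan(1-p))$ in the worst case over amplitudes.

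## A THEORETICAL ANALYSIS

### A.1 PRELIMINARIES

Let $n(\mathbf z)=\mathbb E|\mathbf s\mathbf z|/\beta$. Then $L(\mathbf B)=\beta\sum_j n(\mathbf z_j)$, where $\mathbf z_j$ is column $j$ of $\mathbf Z$. Let $\mathbf z_j^\circ$ be this column with its diagonal entry set to zero, and put
$$v_j=\|\mathbf z_j^\circ\|_2,\qquad V=\sum_jv_j,\qquad y=\tfrac1d\operatorname{tr}\mathbf Z^{-1}.$$
Write $\mu_i=|\mu_i|e^{\mathrm i\phi_i}$ for the eigenvalues of $\mathbf Z$.

The diagonal of $(\mathbf I-\mathbf B^*)\mathbf Z=\mathbf I-\mathbf B$ gives
$$Z_{jj}-1=\sum_{i\ne j}B^*_{ji}Z_{ij},\qquad\text{so}\qquad|Z_{jj}-1|\le Kv_j. \tag{4}$$
Hence $V=0$ only if $\mathbf B=\mathbf B^*$. Since $(\mathbf I-\mathbf B)^{-1}(\mathbf B-\mathbf B^*)=\mathbf Z^{-1}-\mathbf I$, every subgradient satisfies
$$\langle\mathbf G,\mathbf B-\mathbf B^*\rangle=\frac{\langle\mathbf H,\mathbf B-\mathbf B^*\rangle}{L(\mathbf B)}+y-1. \tag{5}$$

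If $Y$ is symmetric and independent of $Y'$, then
$$\mathbb E|Y+Y'|=\mathbb E\max(|Y|,|Y'|)\ge\mathbb E|Y|+\mathbb P(Y=0)\,\mathbb E|Y'|. \tag{6}$$
We also use Theorem 4 of Havrilla and Tkocz [2020]. For i.i.d. symmetric variables of finite variance that vanish with probability at least $1/2$, it states that
$$n(\mathbf z)\ge\|\mathbf z\|_2\quad\text{for all }\mathbf z. \tag{7}$$

**Lemma A.1.** *For any reals $t_1,\dots,t_d$, there are $\gamma_j\in[0,\max_i|t_i|]$ with $\sum_j\gamma_j^2=\sum_it_i^2$ and*
$$\sum_it_i\operatorname{Im}\mu_i\le\sum_j\gamma_jv_j.$$
*In particular, $\sum_i|\operatorname{Im}\mu_i|\le V$.*

*Proof.* Choose a unitary $\mathbf U$ such that $\mathbf U^H\mathbf Z\mathbf U$ is triangular with diagonal $(\mu_i)$. Let $\boldsymbol\Gamma=\mathbf U\operatorname{diag}(t_i)\mathbf U^H$, and let $\gamma_j$ be the norm of its row $j$. The stated bounds on $\gamma_j$ follow from the spectral and Frobenius norms of $\boldsymbol\Gamma$. Moreover,
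$$\sum_it_i\mu_i=\operatorname{tr}(\boldsymbol\Gamma\mathbf Z)=\sum_{j,i}\Gamma_{ji}Z_{ij}.$$
The terms with $i=j$ are real. Take imaginary parts and apply Cauchy–Schwarz for each $j$. For the last claim, use $t_i=\operatorname{sign}\operatorname{Im}\mu_i$. $\square$

### A.2 SPURIOUS MINIMA AT RADIUS ZERO

*Proof of Theorem 3.1.* **Choice of $b$.** For $t>0$, let
$$\nu(t)=n(t,1)=\mathbb E\max(t|s_1|,|s_2|)/\beta.$$
This function is convex, its one-sided derivatives lie in $[q,1]$, and $t+q\le\nu(t)\le t+1$. Define
$$\bar n(t)=1+\tfrac14\big(1/t+\nu(t)-2\big).$$
On $[1,2]$ we have $1+q/4\le\bar n\le11/8$. Since $q\ge5/6$,
$$t\nu'_+(t)\le1/q<1+q/4\ \text{ at }t=1/q,\qquad t\nu'_-(t)\ge2q>11/8\ \text{ at }t=2.$$
Let $b$ be the supremum of the $t\in[1/q,2]$ with $t\nu'_-(t)\le\bar n(t)$. One-sided continuity of $\nu'_\pm$ gives $b\nu'_-(b)\le\bar n(b)\le b\nu'_+(b)$, and therefore $1/q<b<2$. Writing $\bar n=\bar n(b)$, we obtain
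$$\bar n/b\in\partial\nu(b),\qquad q-1/b>0,\qquad q-b(\bar n-1)\ge q-3/4>0. \tag{8}$$

**Local coordinates.** Each true edge defines a block of two nodes. Let a candidate have weight $a$ along this edge and weight $c$ against it. The corresponding diagonal block of $\mathbf Z$ is
$$\begin{pmatrix}1-bc&b-a\\-c&1\end{pmatrix}.$$
Let $\mathbf B'$ be one of the stated DAGs. It has $(a,c)=(0,1/b)$ in its reversed blocks and $(a,c)=(b,0)$ in the others. Thus $L(\mathbf B')=\beta d\bar n$ and $\det(\mathbf I-\mathbf B')=1$. This gives the stated gap $\log\bar n\ge\log(1+q/4)$.

Now let $\mathbf B$ be within a small distance $\delta$ of $\mathbf B'$. We bound each block using (6) and (8).

- *Reversed block.* Put $\epsilon=1-bc$ and $w=1-a/b$. The block determinant is $1-ac=w+a\epsilon/b$, and
$$n(\epsilon,-c)\ge1/b+(q-1/b)|\epsilon|,\qquad n(b-a,1)\ge\nu(b)+\bar n(w-1).$$
- *Other block.* Put $\tau=b-a$ and $w=1-bc$. The block determinant is $1-ac=w+\tau c$, and
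$$n(1-bc,-c)\ge1+\bar n(w-1)+\big(q-b(\bar n-1)\big)|c|,\qquad n(\tau,1)\ge1+q|\tau|.$$

Let $\omega$ be the $\ell_1$ norm of the entries of $\mathbf B$ outside the blocks. Both shocks of a block vanish with probability $q^2$. By (6), the off-block part $\mathbf z^{\rm off}$ of a column of $\mathbf Z$ therefore adds at least $q^2\|\mathbf z^{\rm off}\|_\infty$ to the value of $n$. Since $(\mathbf I-\mathbf B^*)^{-1}$ is invertible and block diagonal, these additions total at least a positive constant times $\omega$.

**Strict minimality.** Let $\Omega$ be the sum of $\omega$, of $|\epsilon|$ over the reversed blocks, and of $|c|+|\tau|$ over the other blocks. Adding the bounds gives, for some $c_1>0$,
$$\frac{L(\mathbf B)}{L(\mathbf B')}\ge1+\frac1d\sum_{i=1}^{d/2}(w_i-1)+c_1\Omega.$$
Every term of the determinant that contains an off-block entry contains at least two of them. Hence
$$\det(\mathbf I-\mathbf B)^{1/d}=\Big(\prod_iw_i\Big)^{1/d}+\mathcal O(\delta\Omega).$$
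Apply AM–GM to $w_1,\dots,w_{d/2}$ together with $d/2$ ones. For small $\delta$ this yields $F(\mathbf B)-F(\mathbf B')\ge c_2\Omega$ with $c_2>0$. If $\Omega=0$, the difference is still positive unless every $w_i=1$, that is, unless $\mathbf B=\mathbf B'$.

Finally, $\|\mathbf B\|_1\ge\|\mathbf B'\|_1-\Omega$, so any $\lambda_1<c_2$ preserves strict minimality. A nonnegative penalty that vanishes at $\mathbf B'$ preserves it as well. $\square$

### A.3 THE PHASE CRITERION

The following lemma uses only convexity of the loss, so it applies to both $L$ and $L_N$.

**Lemma A.2.** *Suppose that $L(\mathbf B^*)>0$ and*
$$m:=\frac{L(\mathbf B)}{L(\mathbf B^*)}\ge\frac{\operatorname{tr}\mathbf Z+\kappa V}{d}. \tag{9}$$
*Suppose also that all $\mu_i\ne0$ and $|\phi_i|\le\theta<\pi/2$, where $\tan\theta<\kappa$. Then*
$$\langle\mathbf G,\mathbf B-\mathbf B^*\rangle\ge\frac{(\kappa-\tan\theta)V}{d\,m^2}.$$

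*Proof.* Convexity gives $\langle\mathbf H,\mathbf B-\mathbf B^*\rangle\ge L(\mathbf B)-L(\mathbf B^*)$. By (5), the inner product is therefore at least $y-1/m$.

Put $T=(\operatorname{tr}\mathbf Z+V\tan\theta)/d$. Lemma A.1 and $\tan\theta\ge|\tan\phi_i|$ give
$$dT\ge\sum_i|\mu_i|\big(\cos\phi_i+\tan\theta\,|\sin\phi_i|\big)\ge\sum_i\frac{|\mu_i|}{\cos\phi_i},\qquad dy=\sum_i\frac{\cos\phi_i}{|\mu_i|}.$$
Cauchy–Schwarz yields $Ty\ge1$. By (9), $m-T\ge(\kappa-\tan\theta)V/d\ge0$. Hence
$$y-\frac1m\ge\frac1T-\frac1m\ge\frac{m-T}{m^2}.\qquad\square$$

*Proof of Theorem 3.2.* By (6) and (7),
$$n(\mathbf z_j)\ge|Z_{jj}|+q\,n(\mathbf z_j^\circ)\ge Z_{jj}+qv_j.$$
Thus (9) holds with $\kappa=q$. Apply Lemma A.2 with $\theta=\max_i|\phi_i|$, and recall that $V>0$. $\square$

### A.4 BOXES, SECTORS AND SHARPNESS

**Lemma A.3.** *If $\mathbf B$ and $\mathbf B^*$ lie in a box of radius at most $r<1$, then every eigenvalue of $\mathbf Z$ satisfies*
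$$|\arg\mu|\le2\arctan r,\qquad|\operatorname{Im}\mu|\le\frac{2r}{1-r^2},\qquad\operatorname{Re}\mu\ge\frac{1-r}{1+r}.$$
*If they lie in a sector of angle $\alpha$, then $\mu\ne0$ and $|\arg\mu|\le2\alpha$.*

*Proof.* An eigenvector satisfies $(\mathbf I-\mathbf B)\mathbf v=\mu(\mathbf I-\mathbf B^*)\mathbf v$. In a sector, multiplying by $\mathbf v^H$ expresses $\mu$ as a ratio of two nonzero numbers with arguments in $[-\alpha,\alpha]$.

In a box, rewrite the equation as $(1-\mu)\mathbf v=(\mathbf B-\mu\mathbf B^*)\mathbf v$. The modulus $|B_{ij}-\mu B^*_{ij}|$ is convex in the real pair $(B_{ij},B_{ij}^*)$, so it is largest at a corner of $[-M_{ij},M_{ij}]^2$. Therefore
$$|\mathbf B-\mu\mathbf B^*|\le\max(|1-\mu|,|1+\mu|)\,\mathbf M.$$
Monotonicity of the spectral radius gives $|1-\mu|\le r\max(|1-\mu|,|1+\mu|)$. Since $r<1$, it follows that $|1-\mu|\le r|1+\mu|$. This describes the disc with center $(1+r^2)/(1-r^2)$ and radius $2r/(1-r^2)$, which gives the three bounds. $\square$

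Theorem 3.3 follows from Lemma A.3 and Theorem 3.2.

*Proof of Theorem 3.4.* Write $\mathbf B=k\mathbf J+\sigma\mathbf P$, where
$$\mathbf J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad\mathbf P=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\mathbf B^*=-r\mathbf J.$$
Both choices of $\mathcal C$ contain the segment $\{\sigma=0,\ |k|\le r\}$ and lie in the strip $|k|\le r$. For the sector, the latter follows by taking $\mathbf v=(1,\mathrm i)^\top$.

Replacing $\sigma$ by $-\sigma$ conjugates $\mathbf Z$ by the signed permutation $\mathbf J$, which leaves $L$ unchanged. By convexity, $L(k,\sigma)\ge L(k,0)$. Also, $\det(\mathbf I-\mathbf B)=1+k^2-\sigma^2$, which is positive on $\mathcal C$. Hence $F(k,\sigma)>F(k,0)$ for $\sigma\ne0$. It thus suffices to find a local minimizer on the segment.

On the segment, $\mathbf Z$ is a multiple of a rotation by the angle $\phi=\arctan r+\arctan k$, which ranges over $[0,\Phi]$ with $\Phi=2\arctan r<\pi/2$. The scale factor cancels in (1), leaving
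$$F=\log f(\phi)+\text{const},\qquad f(\phi)=n(\cos\phi,\sin\phi)=f(\pi/2-\phi).$$
The truth corresponds to $\phi=0$.

(a) On $[0,\pi/4]$ we have $f(\phi)=\cos\phi+q\sin\phi$, which strictly decreases on $[\arctan q,\pi/4]$. Since $r>r_p$ means $\Phi>\arctan q$, the angle $\min(\Phi,\pi/4)$ is a strict local minimizer on $[0,\Phi]$.

(b) Now $\Phi>\pi/4$. Minimize $f$ over $[\pi/2-\Phi,\Phi]$. By symmetry, some minimizer is at least $\pi/4$. It is either interior to this interval or equal to $\Phi$. In both cases it is a local minimizer on $[0,\Phi]$. $\square$

### A.5 LAPLACE SHOCKS

*Proof of Theorem 3.5.* Take $\beta=1$, $r=1/16$ and $\mathbf B\ne\mathbf B^*$. Put $u_j=Z_{jj}$ and $g_j=\partial_jn(\mathbf z_j)$. Homogeneity of $n$ gives $\langle\nabla L,\mathbf B-\mathbf B^*\rangle=L-\sum_jg_j$. By (5), we must show that $yL>\sum_jg_j$.

**Diagonal entries.** Both $|\mathbf Z-\mathbf I|$ and $|\mathbf Z^{-1}-\mathbf I|$ are at most $2\sum_{k\ge1}\mathbf M^k$. Since $M_{jj}=0$ and $(\mathbf M^k)_{jj}\le r^k$, their diagonal entries are at most $2r^2/(1-r)=1/120$. With $U=1.01$, we thus have $0<u_j\le U$ and $y\ge1/U$.

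**One column.** Let $Y=|\mathbf s\mathbf z_j^\circ|/u_j$. Integrating over $s_j$ gives
$$n(\mathbf z_j)=u_j+u_j\,\mathbb E[Y+e^{-Y}-1],\qquad g_j=1-\mathbb E[1-(1+Y)e^{-Y}].$$
Both bracketed functions are concave in $Y^2$, because their derivatives divided by $Y$ are the decreasing functions $(1-e^{-Y})/Y$ and $e^{-Y}$.

A Laplace variable has the law of $\sqrt{2E}\,\xi$, with $E$ standard exponential and $\xi$ an independent standard Gaussian. So $Y^2$ has the law of $2\xi^2\sum_{i\ne j}Z_{ij}^2E_i/u_j^2$. Jensen's inequality with weights $Z_{ij}^2/v_j^2$ shows that both expectations are at least their values for $Y=(v_j/u_j)|s_1|$. Evaluating these gives
$$n(\mathbf z_j)\ge u_j+\frac{v_j^2}{u_j+v_j},\qquad g_j\le1-\frac{v_j^2}{(u_j+v_j)^2}.$$
Consequently,
$$yL-\sum_jg_j\ge\sum_j\psi(v_j)-(d-y\operatorname{tr}\mathbf Z),\qquad\psi(v)=\frac{v^2}{U(U+v)}+\frac{v^2}{(U+v)^2}. \tag{10}$$

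**Comparison with the spectrum.** Let $Q=\sum_i(\operatorname{Im}\mu_i)^2$. Cauchy–Schwarz gives $y\operatorname{tr}\mathbf Z\ge(\sum_i\cos\phi_i)^2/d$. By Lemma A.3,
$$d-y\operatorname{tr}\mathbf Z\le\sum_i2(1-\cos\phi_i)=\sum_i\frac{\sin^2\phi_i}{\cos^2(\phi_i/2)}\le(1+r^2)\Big(\frac{17}{15}\Big)^2Q\le1.3\,Q.$$

The same lemma gives $|\operatorname{Im}\mu_i|\le h:=32/255$. The function $\psi(v)/v^2$ is decreasing and exceeds $1.4$ at $v=2h$. The function $\psi(v)/v$ is increasing, with derivative $2U/(U+v)^3$. Hence, for all $v\ge0$ and $\gamma\in[0,h]$,
$$\psi(v)\ge1.4\min(v^2,2hv)\ge1.4\,(2\gamma v-\gamma^2).$$
Lemma A.1 with $t_i=\operatorname{Im}\mu_i$ now gives $\sum_j\psi(v_j)\ge1.4\,(2Q-Q)=1.4\,Q$. The right side of (10) is therefore at least $\frac1{14}\sum_j\psi(v_j)$, which is positive since $V>0$. $\square$

### A.6 FINITE SAMPLES

*Proof of Theorem 3.6.* (a) We verify (9) for $L_N$, simultaneously for all $\mathbf B\in\mathcal Z$. Let $\mathbf s_l$ be row $l$ of $\mathbf S$. For a fixed $j$, define
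$$\chi_l(x)=\mathbf 1\{S_{lj}=0\}\,|x|+\operatorname{sign}(S_{lj})\,x.$$
These functions are 1-Lipschitz, positively homogeneous, and zero at zero. They satisfy
$$|\mathbf s_l\mathbf z_j|\ge Z_{jj}|S_{lj}|+\chi_l(\mathbf s_l\mathbf z_j^\circ).$$
For $\mathbf w$ with $w_j=0$, (7) gives $\mathbb E\chi_l(\mathbf s_l\mathbf w)\ge q\beta\|\mathbf w\|_2$. Let $D_j$ be the supremum, over such $\mathbf w$ with $\|\mathbf w\|_2\le1$, of the absolute deviation of $\frac1N\sum_l\chi_l(\mathbf s_l\mathbf w)$ from its mean.

Symmetrization and the contraction principle [Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12] give $\mathbb E\Psi(D_j)\le\mathbb E\Psi(4\|\bar{\mathbf s}\|_2)$ for every nonnegative, convex, increasing $\Psi$. Here $\bar{\mathbf s}=\frac1N\sum_l\mathbf s_l$, and the random signs are absorbed by the symmetry of $\mathbf s_l$. The coordinates of $\sqrt N\bar{\mathbf s}$ are independent and 1-subgaussian. Taking $\Psi(x)=\exp(Nx^2/64)$ gives $\mathbb E\Psi(D_j)\le2^{d/2}$, so
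$$\mathbb P(D_j>\beta\eta)\le2^{d/2}\exp(-N\beta^2\eta^2/64).$$

Let $\hat\beta_j=\frac1N\sum_l|S_{lj}|$, let $\hat\beta$ be the average of these numbers, and put $\tau=\beta\eta/(1+2K)$. Hoeffding's inequality gives $\mathbb P(|\hat\beta_j-\beta|>\tau)\le2e^{-2N\tau^2}$. For $N\ge d$, we also have $\|\mathbf S\|_2\le C'\sqrt N$ with probability at least $1-2e^{-N}$, for an absolute constant $C'$ [Vershynin, 2018, Theorem 4.4.5].

By the assumption on $N$ and a union bound, with probability at least $1-\delta$ the norm bound holds, and $D_j\le\beta\eta$ and $|\hat\beta_j-\beta|\le\tau$ for all $j$. On this event, (4) gives
$$\sum_j\hat\beta_jZ_{jj}=\hat\beta\operatorname{tr}\mathbf Z+\sum_j(\hat\beta_j-\hat\beta)(Z_{jj}-1)\ge\hat\beta\operatorname{tr}\mathbf Z-2\tau KV.$$
Using $\hat\beta\le\beta+\tau$, we conclude that
$$L_N(\mathbf B)\ge\hat\beta\operatorname{tr}\mathbf Z+\big(\beta(q-\eta)-2\tau K\big)V\ge\hat\beta\big(\operatorname{tr}\mathbf Z+(q-2\eta)V\big).$$
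Since $L_N(\mathbf B^*)=d\hat\beta\ge d\beta/2$, this is (9) with $\kappa=q-2\eta=\tan2\alpha+\eta$. Lemmas A.2 and A.3 prove (a).

(b) Every $\mathbf B$ in the box has $\|\mathbf B\|_2<0.42$. Thus $\|(\mathbf I-\mathbf B)^{-1}\|_2\le2$ and $\|\mathbf Z\|_2\le3$. By Lemma A.3, (9), and the bound on $\|\mathbf S\|_2$,
$$1/3\le m\le6C'/\beta.$$
By (4), $\|\mathbf B-\mathbf B^*\|_F\le\frac32\|\mathbf Z-\mathbf I\|_F\le3V$.

Each $\mathbf H\in\partial L_N$ has the form $-\mathbf X^\top\boldsymbol\Sigma/N$, where $\boldsymbol\Sigma$ has entries in $[-1,1]$. So $\|\mathbf H\|_F\le2C'\sqrt d$, and hence $\|\mathbf G\|_F=\mathcal O(1/(\beta\sqrt d))$. Lemma A.2 now gives
$$\langle\mathbf G,\mathbf B-\mathbf B^*\rangle\ge\gamma\,\|\mathbf G\|_F\|\mathbf B-\mathbf B^*\|_F,\qquad\gamma=c\,\eta\beta^3/\sqrt d\le1/2,$$
for an absolute constant $c>0$.

Set $R_t=\sqrt d\,(1-\gamma^2)^{t/2}$. Let $\mathbf B^{(t+1)}$ be the projection of $\mathbf B^{(t)}-\gamma R_t\mathbf G/\|\mathbf G\|_F$ onto the box. If $\mathbf G=\mathbf 0$, then $\mathbf B^{(t)}=\mathbf B^*$ by (a) and we stop. The error $E_t=\|\mathbf B^{(t)}-\mathbf B^*\|_F$ satisfies $E_0\le R_0$ and
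$$E_{t+1}^2\le E_t^2-2\gamma^2R_tE_t+\gamma^2R_t^2.$$
The right side is convex in $E_t$, and it is at most $R_{t+1}^2$ at both $E_t=0$ and $E_t=R_t$. By induction, $E_t\le R_t$ for all $t$, which gives the stated iteration count. $\square$

### A.7 TIME SERIES

Consider a stable, stationary SVAR $\mathbf x_t=\sum_{i=0}^k\mathbf x_{t-i}\mathbf B_i^*+\mathbf s_t$ with shocks that are i.i.d. over time. For a candidate $\mathbf W=(\mathbf B_0,\dots,\mathbf B_k)$, define $\mathbf Z$ from $\mathbf B_0$ and $\mathbf B_0^*$ as in (2). The residual is $\mathbf s_t\mathbf Z+\mathbf f_t$, where
$$\mathbf f_t=\sum_{i=1}^k\mathbf x_{t-i}(\mathbf B_i^*\mathbf Z-\mathbf B_i)$$
is independent of $\mathbf s_t$. The loss is convex in $\mathbf W$, and the determinant term involves only $\mathbf B_0$. By (6) and (7),
$$\mathbb E|\mathbf s_t\mathbf z_j+f_{t,j}|\ge\beta Z_{jj}+q\,\mathbb E|\mathbf s_t\mathbf z_j^\circ+f_{t,j}|\ge\beta(Z_{jj}+qv_j).$$
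So (9) holds with $\kappa=q$, and the proof of Lemma A.2 settles the case $\mathbf B_0\ne\mathbf B_0^*$.

If $\mathbf B_0=\mathbf B_0^*$ but $\mathbf W\ne\mathbf W^*$, take the smallest $i$ with $\mathbf B_i\ne\mathbf B_i^*$. Then $\mathbf f_t$ contains the nonzero term $\mathbf s_{t-i}(\mathbf I-\mathbf B_0^*)^{-1}(\mathbf B_i^*-\mathbf B_i)$, which is independent of its other terms. Hence $\mathbb E\|\mathbf f_t\|_1>0$, and the first inequality above gives $m>1$. Since $y=1$, the inner product in (3) is at least $1-1/m>0$. This proves Remark 3.7. $\square$
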